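# Nonlinear Conjugate Gradient Methods for Set-Valued Location Problems: A Complexity Gap between Finitely Generated and Other Semialgebraic Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the iteration count of the conjugate gradient methods of Ghosh, Raushan, Peng and Yao for set optimization. Their convergence theory dispenses with two customary hypotheses: finite generation of the ordering cone and regularity of the limit point. We show that dropping both is costly even on location problems, in which every scalarized function has the identity as its Hessian. For every semialgebraic cone that is not finitely generated, such as the Lorentz cone in $\mathbb R^3$, and every $J\ge1$, we construct a location problem in $J+3$ variables on which reaching the tolerance $\varepsilon$ takes $\Theta(\varepsilon^{-2+2^{1-J}})$ iterations. This holds from an open set of initial points, for every conjugate gradient parameter, and for exact steps as well as all strong Wolfe steps with $\sigma\le0.1$. In the other direction, we consider Wolfe runs on location problems in $n$ variables that satisfy an angle condition. These include steepest descent, and the nonnegative Polak-Ribière-Polyak and Hestenes-Stiefel methods under sufficient descent. Such runs need $o(\varepsilon^{-2})$ iterations for every cone, $O(\log\frac1\varepsilon)$ if the limit is regular, and $O(\log^n\frac1\varepsilon)$ if the cone is finitely generated. The last bound is sharp when the decision and image spaces have dimension at least two.

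**Keywords** Set optimization, Conjugate gradient method, Wolfe conditions, Iteration complexity, Ordering cone.

**Mathematics Subject Classifications** 49J53, 90C29, 90C60.

## 1 Introduction

In set optimization with finite cardinality, one minimizes a mapping $F(x)=\{f^1(x),\dots,f^p(x)\}\subset\mathbb R^m$ whose values are compared through a convex cone $K$. Robust counterparts of vector problems with finitely many scenarios have this form. The earlier work relevant to this paper falls into three groups.

- *Methods analyzed under regularity.* Bouza et al. [3] introduced a steepest descent method and proved that its regular accumulation points are stationary. The convergence analysis of the Newton method in [4] also assumes regularity.

- *Conjugate gradient methods.* Building on the vector methods of Lucambio Pérez and Prudente [8], Kumar et al. [7] treated finitely generated cones. Ghosh et al. [5] proposed a general scheme with a restart test. They proved that its stationarity measure tends to zero along a subsequence, assuming neither regularity nor finite generation. They left the rate of convergence open.

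- *Complexity bounds.* Raushan et al. [10] obtained the rate $O(1/\sqrt k)$, that is, $O(\varepsilon^{-2})$ iterations, for proximal gradient methods without regularity. This rate does not distinguish between cones.

We ask how good a rate the scheme of [5] can have in the generality in which it was proposed. The motivations are as follows.

- The analysis in [5] treats all cones alike, and its experiments include the Lorentz cone. It is natural to ask whether finite generation is only a technical convenience.

- The first test problem in [5] is a robust facility location problem. Its scalarized functions are quadratics of condition number one, and every reported run stops within three iterations. A lower bound within this class cannot be attributed to conditioning or to nonconvexity of the functions $f^i$.

For location problems in $n$ variables, we obtain the following bounds on the iteration count $N(\varepsilon)$. The upper bounds assume the angle condition (5) below, and all constants may depend on the problem.

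| Setting | Upper bound | Lower bound |
|---|---|---|
| Any cone, regular limit point | $O(\log\frac1\varepsilon)$ | |
| Finitely generated cone | $O(\log^n\frac1\varepsilon)$ | $\Omega(\log^n\frac1\varepsilon)$ for some problem and run, if $n,m\ge2$ |
| Any other semialgebraic cone | $o(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2+2^{4-n}})$ for some problem, if $n\ge4$ |

The last lower bound is the main result. It holds on one fixed problem, from an open set of initial points, for every conjugate gradient parameter, and for all step lengths within ten percent of the exact one. It therefore covers every strong Wolfe step with the value $\sigma=0.1$ used in [5]. Either of the two hypotheses removed in [5] thus secures a polylogarithmic count, while without both the exponent $2$ cannot be lowered. We also characterize finite generation, among all ordering cones, by the behavior of the method.

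The proofs compare the method with projections onto convex sets, and several ingredients come from that literature. Güntürk and Thao [6] proved that relaxed projections onto finitely many subspaces of $\mathbb R^n$, taken in any order, have few long steps. Bauschke and Tung [1] extended their summability theorem to polyhedral cones. Theorem 3.2 is a bound of this kind, with the dimension as its exponent. Slow alternating projections between tangent sets are classical, see [2], and repeated squaring is the usual way to degrade error bounds in conic programming, see [11].

The difficulty here is that the order of the projections cannot be prescribed. It is dictated by the dominance relations within $F(x_k)$, while $F(x_k)$ must decrease at every step. Our construction resolves this for an arbitrary nonfinitely generated cone.

The paper is organized as follows. Section 2 recalls the algorithm and specializes it to location problems. Section 3 proves the upper bounds. Section 4 develops a device that controls which functions are minimal. Sections 5 and 6 use it to prove the lower bounds, and Section 7 concludes.

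## 2 Preliminaries and terminologies

We write $[p]=\{1,\dots,p\}$, and $A\asymp B$ means that $A/B$ stays between two positive constants. Throughout, $K\subset\mathbb R^m$ is a closed, convex, pointed and solid cone, $e\in\operatorname{int}(K)$ is given, and $y\preceq_Kz$ means $z-y\in K$. The dual cone $K^*$ is generated by the compact convex set
$$C:=\{w\in K^*\mid w^\top e=1\},$$
and the Gerstewitz function is $\psi_e(y)=\max_{w\in C}w^\top y$. The cone $K$ is finitely generated exactly when $C$ is a polytope.

For a finite set $A\subset\mathbb R^m$, put
$$\operatorname{Min}(A,K):=\{y\in A\mid (y-K)\cap A=\{y\}\},$$
$$\operatorname{WMin}(A,K):=\{y\in A\mid (y-\operatorname{int}(K))\cap A=\emptyset\}.$$
Then $A\subseteq\operatorname{Min}(A,K)+K$.

A point $\bar x$ is a *local weakly minimal solution* for $F$ if no $x$ near $\bar x$ satisfies $F(\bar x)\subseteq F(x)+\operatorname{int}(K)$. It is *regular* [3] if $\operatorname{Min}(F(\bar x),K)=\operatorname{WMin}(F(\bar x),K)$ and the number of minimal elements of $F(x)$ is constant near $\bar x$.

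> **Assumption 2.1 (location problem).** $F(x)=\{f^1(x),\dots,f^p(x)\}$ for $x\in\mathbb R^n$, where
> $$f^i(x)=\tfrac12\|x\|^2e-T_i^\top x+c_i,\qquad T_i\in\mathbb R^{n\times m},\quad c_i\in\mathbb R^m.\tag{1}$$

This assumption is in force throughout. For $w\in C$, the function $w^\top f^i(x)$ equals $\frac12\|x-T_iw\|^2$ up to a constant. We call the points $T_iw$ the *sites* of $f^i$. Example 6.1 of [5] is a location problem. Every location problem has Lipschitz Jacobians and bounded level sets and is bounded below, as required in [5].

### 2.1 The general conjugate gradient scheme

A *partition element* at $x$ is a set $I\subseteq[p]$ obtained by choosing, for each $v\in\operatorname{Min}(F(x),K)$, one index $i$ with $f^i(x)=v$. Let $P_x$ be the set of partition elements, and put
$$\mathcal F^I(x,d):=\max_{i\in I}\psi_e\big(\nabla f^i(x)^\top d\big).$$
Fix $0<\rho<\frac12$ and $\rho<\sigma<1$.

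**Algorithm 1** ([5]). Choose $x_0$, and repeat the following for $k=0,1,\dots$.

**Step 1.** Let $(I_k,u_k)$ minimize $\mathcal F^I(x_k,u)+\frac12\|u\|^2$ over $P_{x_k}\times\mathbb R^n$. Write $\mathcal F^k:=\mathcal F^{I_k}$. Stop if $u_k=0$.

**Step 2.** Put $d_k:=u_k$ if $k=0$ or if the restart test
$$|\mathcal F^{k-1}(x_k,d_{k-1})|<\mathcal F^k(x_k,d_{k-1})\tag{2}$$
holds. Otherwise put $d_k:=u_k+\beta_kd_{k-1}$.

**Step 3.** With $D_k:=-\mathcal F^k(x_k,d_k)$, choose $\alpha_k>0$ so that $x_{k+1}:=x_k+\alpha_kd_k$ satisfies
$$f^i(x_{k+1})\preceq_Kf^i(x_k)-\rho\alpha_kD_ke\quad(i\in I_k),\tag{3a}$$
$$\mathcal F^k(x_{k+1},d_k)\ge-\sigma D_k.\tag{3b}$$
A *strong* Wolfe step also satisfies
$$|\mathcal F^k(x_{k+1},d_k)|\le\sigma D_k.\tag{3c}$$

A *run* is a sequence generated in this way with $D_k>0$ at every step. The number of iterations under the stopping test of [5] is
$$N(\varepsilon):=\inf\{k\mid\|u_k\|<\varepsilon\}.$$

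Steepest descent is the choice $\beta_k=0$. The methods PRP$^+$ and HS$^+$ of [5] use, respectively, the positive parts of
$$\frac{\mathcal F^k(x_{k-1},u_k)-\mathcal F^k(x_k,u_k)}{-\mathcal F^{k-1}(x_{k-1},u_{k-1})}\qquad\text{and}\qquad\frac{\mathcal F^k(x_{k-1},u_k)-\mathcal F^k(x_k,u_k)}{\mathcal F^{k-1}(x_k,d_{k-1})+D_{k-1}}.$$

Define the *site set* $S(I):=\operatorname{conv}\bigcup_{i\in I}T_iC$, and put $S_k:=S(I_k)$. A problem has finitely many site sets, and they are compact.

**Lemma 2.1.**

(i) *The point $x_k+u_k$ is the projection of $x_k$ onto $S_k$, and*
$$\mathcal F^k(x,d)=\max_{s\in S_k}(x-s)^\top d,\qquad \mathcal F^k(x_k,u_k)=-\|u_k\|^2.\tag{4}$$

(ii) *Let $\alpha_k^*:=D_k/\|d_k\|^2$ be the exact step. Conditions (3a), (3b) and (3c) are equivalent, respectively, to*
$$\alpha_k\le2(1-\rho)\alpha_k^*,\qquad \alpha_k\ge(1-\sigma)\alpha_k^*,\qquad|\alpha_k-\alpha_k^*|\le\sigma\alpha_k^*.$$
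*If $d_k=u_k$, then $\alpha_k^*=1$.*

*Proof.* The first formula in (4) follows from (1). Let $x_k+u$ be the projection of $x_k$ onto $S_k$. Then $\mathcal F^k(x_k,u)=-\|u\|^2$, while
$$\mathcal F^k(x_k,d)+\tfrac12\|d\|^2\ge-u^\top d+\tfrac12\|d\|^2>-\tfrac12\|u\|^2\quad\text{for }d\ne u.$$
Hence $u_k=u$.

Condition (3a) says that $(x_k-s)^\top d_k+\frac12\alpha_k\|d_k\|^2\le-\rho D_k$ for all $s\in S_k$. Also, $\mathcal F^k(x_{k+1},d_k)=\alpha_k\|d_k\|^2-D_k$. These two facts give (ii). ∎

**Definition 2.1.** A run satisfies the *angle condition* if there is $c\in(0,1]$ such that
$$D_k\ge c\,\|u_k\|\,\|d_k\|\quad\text{for all }k.\tag{5}$$

Steepest descent satisfies (5) with $c=1$. The next lemma covers PRP$^+$ and HS$^+$ under the sufficient descent hypothesis of [5, Theorem 5.3].

**Lemma 2.2.** *Every run of PRP$^+$ or HS$^+$ has $\|d_k\|\le3\|u_k\|$. Hence it satisfies the angle condition if $D_k\ge c'\|u_k\|^2$ for some $c'>0$ and all $k$.*

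*Proof.* By (4), both parameters have the numerator $-\alpha_{k-1}d_{k-1}^\top u_k$. Their denominators are $\|u_{k-1}\|^2$ and $\alpha_{k-1}\|d_{k-1}\|^2$. Thus $\beta_kd_{k-1}^\top u_k\le0$, which gives $D_k\le u_k^\top d_k\le\|u_k\|^2$ for all $k$. By Lemma 2.1 (ii), $\alpha_{k-1}\|d_{k-1}\|^2\le2\|u_{k-1}\|^2$. So $\beta_k\|d_{k-1}\|\le2\|u_k\|$ for both parameters. ∎

## 3 Upper bounds on the number of iterations

All runs in this section satisfy the angle condition. Put $\gamma:=2\rho(1-\sigma)c^2\in(0,1)$.

**Proposition 3.1.** *We have*
$$\|x_{k+1}-s\|^2\le\|x_k-s\|^2-\gamma\|u_k\|^2\quad\text{for all }s\in S_k.\tag{6}$$
*The quantities $\sup_k\|x_k\|$ and $\sum_k\|u_k\|^2$ are bounded in terms of the problem, $\gamma$ and a bound on $\|x_0\|$. Moreover, $N(\varepsilon)=o(\varepsilon^{-2})$. An infinite run converges to a point $\bar x$ that lies in $S_k$ for all large $k$.*

*Proof.* By (3a), $\|x_k-s\|^2$ drops by at least $2\rho\alpha_kD_k$. Lemma 2.1 (ii) and (5) then give (6).

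Fix $w\in C$, and let $\Phi:=\min_iw^\top f^i$. At $x_k$, this minimum is attained by an index in $I_k$. Hence $\Phi(x_{k+1})\le\Phi(x_k)-\frac\gamma2\|u_k\|^2$. Since $\Phi$ is continuous and coercive, the two bounds follow. By dominated convergence,
$$\varepsilon^2N(\varepsilon)\le\sum_k\min\{\varepsilon^2,\|u_k\|^2\}\to0\quad\text{as }\varepsilon\to0.$$

For $z\in\mathbb R^n$, choose $r_z>0$ so that every site set not containing $z$ is at distance more than $2r_z$ from $z$. By (6),
$$\|x_k-z\|\le r_z,\ \ \|u_k\|\le r_z\quad\Longrightarrow\quad z\in S_k,\ \ \|x_{k+1}-z\|\le\|x_k-z\|.\tag{7}$$
Applying (7) to an accumulation point proves the last assertion. ∎

### 3.1 Regular limit points

**Theorem 3.1.** *Let $K$ be arbitrary, and let $x_k\to\bar x$ with $\operatorname{Min}(F(\bar x),K)=\operatorname{WMin}(F(\bar x),K)$. Then*
$$\|x_{k+1}-\bar x\|^2\le(1-\gamma/4)\|x_k-\bar x\|^2$$
*for all large $k$, and $N(\varepsilon)=O(\log\frac1\varepsilon)$.*

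*Proof.* By (3a), $F(x_k)\subseteq F(x_l)+K$ for $l\ge k$. Since $p$ is finite and $K$ is closed, $F(x_k)\subseteq F(\bar x)+K$.

Let $k$ be large and $i\in I_k$. Strict dominance persists under small perturbations, so $f^i(\bar x)$ is weakly minimal, and hence minimal. Choose $j$ with $f^j(\bar x)\preceq_Kf^i(x_k)$. For large $k$, this forces $f^j(\bar x)\preceq_Kf^i(\bar x)$, so these two values coincide. Therefore $f^i(\bar x)\preceq_Kf^i(x_k)$ for every $i\in I_k$.

It follows that $\|\bar x-s\|\le\|x_k-s\|$ for all $s\in S_k$, because the difference of the squares is affine in $s$. Taking $s=x_k+u_k$ gives $\|x_k-\bar x\|\le2\|u_k\|$. Now apply (6) with $s=\bar x$, and note that $\|u_k\|\le\|x_k-\bar x\|$. ∎

The hypothesis always holds when $p=1$. On location problems, the slow convergence found below is thus a purely set-valued effect.

### 3.2 Finitely generated cones

**Theorem 3.2.** *Let $K$ be finitely generated. There is a constant $M$, depending only on the problem, $\gamma$ and a bound on $\|x_0\|$, with the following property. For $0<\varepsilon\le U$, every block of consecutive iterations with $\varepsilon\le\|u_k\|\le U$ has at most*
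$$M\big(1+\log(U/\varepsilon)\big)^n$$
*members. In particular, $N(\varepsilon)=O(\log^n\frac1\varepsilon)$.*

*Proof.* We localize, and then construct an integer vector that decreases lexicographically.

*Step 1: Localization.* The site sets are polytopes. Shrink $r_z$ in (7) so that, in the closed ball of radius $r_z$ about $z$, each site set containing $z$ agrees with its tangent cone at $z$. Finitely many of the corresponding open balls cover the compact region that contains the iterates. Let $r$ be their least radius.

By Proposition 3.1, boundedly many iterations have $\|u_k\|>r$. It therefore suffices to treat a block with $\|u_k\|\le r$ throughout. By (7), such a block stays in one ball, and all its site sets contain the center. Translate this center to $0$.

Choose a finite family $\mathcal H$ of hyperplanes through $0$, including the coordinate hyperplanes, such that each tangent cone is an intersection of half-spaces bounded by members of $\mathcal H$. A *flat* is $\mathbb R^n$ or an intersection of members of $\mathcal H$. Seminorms with the same kernel are equivalent, so there is $\lambda\in(0,\frac12]$ with
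$$2\lambda\operatorname{dist}(x,E\cap H)\le\max\{\operatorname{dist}(x,E),\operatorname{dist}(x,H)\}\tag{8}$$
for all $x$, all flats $E$ and all $H\in\mathcal H$.

For $0\le i\le n$, let $\delta_i(x)$ be the distance from $x$ to the union of the flats of codimension $i$. Define
$$\eta_{n+1}:=+\infty,\qquad\eta_i:=\min\{\delta_i,\lambda\eta_{i+1}\}.$$
Thus $\eta_0=0$ and $\eta_n(x)=\|x\|$.

*Step 2: Admissible indices.* Fix an iteration of the block, and write $x=x_k$, $u=u_k$ and $x^+=x_{k+1}$. Call $i$ *admissible* if
$$\max\{\delta_i(x),\|u\|\}\le\lambda\eta_{i+1}(x).$$
We claim that every admissible $i$ satisfies
$$\|u\|\le\eta_i(x),\qquad\eta_i(x^+)^2\le\eta_i(x)^2-\gamma\|u\|^2.\tag{9}$$

Let $z$ be the projection of $x$ onto a nearest flat $E$ of codimension $i$. Then $\|x-z\|=\delta_i(x)=\eta_i(x)$. By (6), it suffices to show that $z\in S_k$. This is clear for $i=n$.

Let $i<n$, and suppose that $z\notin S_k$. Since $\|z\|\le\|x\|$, the point $z$ lies outside a closed half-space that contains $S_k$ and is bounded by some $H\in\mathcal H$. Then $E\not\subseteq H$, and $H$ meets the segment from $z$ to $x+u$. By (8),
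$$2\lambda\delta_{i+1}(x)\le\max\{\delta_i(x),\|u\|\}\le\lambda\delta_{i+1}(x).$$
This forces $u=0$, a contradiction. So (9) holds.

*Step 3: Lexicographic decrease.* The index $n$ is admissible, and by (9) the index $0$ is not. Let $j$ be the least admissible index.

For $i<j$, either $\lambda\eta_{i+1}(x)=\eta_i(x)$ or $\lambda\eta_{i+1}(x)<\|u\|$. Induction from $\eta_0=0$ gives $\eta_j(x)\le\lambda^{-n}\|u\|$. With $\nu:=(1-\gamma\lambda^{2n})^{1/2}$, (9) yields
$$\varepsilon\le\eta_j(x)\le\lambda^{-n}U,\qquad\eta_j(x^+)\le\nu\,\eta_j(x).\tag{10}$$

We next show $\eta_i(x^+)\le\eta_i(x)$ for $i>j$, by downward induction. If $i$ is admissible, this follows from (9). Otherwise, since $\|u\|\le\eta_j(x)\le\lambda\eta_{i+1}(x)$, we have $\delta_i(x)>\lambda\eta_{i+1}(x)$. Hence
$$\eta_i(x)=\lambda\eta_{i+1}(x)\ge\lambda\eta_{i+1}(x^+)\ge\eta_i(x^+).$$

Put $L:=\lceil\log(\lambda^{-n}U/\varepsilon)/\log(1/\nu)\rceil$. Let $\ell_i(x)$ be the number of $l\in\{0,\dots,L\}$ with $\varepsilon\nu^{-l}\le\eta_i(x)$. By (10), $\ell_j$ strictly decreases from $x$ to $x^+$, and no $\ell_i$ with $i>j$ increases. So $(\ell_n,\dots,\ell_1)$ strictly decreases in the lexicographic order. The block has at most $(L+2)^n$ members. ∎

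## 4 Switching between site sets

The lower bounds require problems whose site set depends on $x$ in a controlled way. Let $m\ge2$. Fix $\mathbf a,\mathbf b\in\mathbb R^m$ such that the compact convex set $Z:=\{(w^\top\mathbf a,w^\top\mathbf b)\mid w\in C\}$ satisfies
$$(0,0)\in Z,\qquad\{b\mid(a,b)\in Z\}=[0,1].\tag{11}$$
For instance, one may take $\mathbf a=0$ and a suitably scaled nonzero boundary vector $\mathbf b$ of $K$.

**Definition 4.1.** A *switch* is a tuple $(G,s,A,B)$, where $G\subset\mathbb R^n$ is finite and nonempty and $s,A,B\in\mathbb R^n$. Its *body* is $\{s+aA+bB\mid(a,b)\in Z\}$. It is *off* at $x$ if some $g\in G$ satisfies
$$(s-g)^\top x+a\,A^\top x+b\,B^\top x\le b\quad\text{for all }(a,b)\in Z.\tag{12}$$
Otherwise it is *on*.

By (11), a switch is on whenever $(s-g)^\top x>0$ for all $g\in G$. If $A=0$, the body is the segment $[s,s+B]$, and the converse holds provided $B^\top x\le1$.

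**Lemma 4.1.** *For every finite list of switches, there are $r_0>0$ and a location problem, with $|G|+1$ functions per switch, such that the following holds. For $\|x\|<r_0$ and $I\in P_x$, the set $S(I)$ is the convex hull of the bodies of the switches that are on at $x$, together with one point from each set $G$.*

*If the list contains $(\{0\},0,0,0)$, then $0$ is a local weakly minimal solution.*

*Proof.* Choose $\zeta\notin K\cup(-K)$. To the $j$-th switch, assign the group of functions
$$f^{j,g}(x):=\big(\tfrac12\|x\|^2-g^\top x\big)e+jR\zeta\qquad(g\in G),$$
$$f^{j}(x):=\big(\tfrac12\|x\|^2-s^\top x\big)e-(A^\top x)\mathbf a+(1-B^\top x)\mathbf b+jR\zeta.$$
The only site of $f^{j,g}$ is $g$, and the sites of $f^j$ form the body of the switch.

Take $R$ large and $r_0$ small. Then any two values, taken by functions of different groups at points of norm less than $r_0$, are incomparable. Since $\mathbf b\in K\setminus\{0\}$, we may also assume that $f^j(x)\not\preceq_Kf^{j,g}(x)$ for $\|x\|<r_0$.

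The values $f^{j,g}(x)$, $g\in G$, are totally ordered, so $I$ contains exactly one of these functions. The value $f^j(x)$ is minimal unless $f^{j,g}(x)\preceq_Kf^j(x)$ for some $g$. Tested against all $w\in C$, this relation is exactly (12). This proves the first assertion.

For the switch $(\{0\},0,0,0)$, all values of the group lie in $jR\zeta+K$. Hence the element $jR\zeta$ of $F(0)$ is not in $F(x)+\operatorname{int}(K)$ for $\|x\|<r_0$. ∎

## 5 Lower bounds for nonfinitely generated cones

**Theorem 5.1.** *Suppose that $K$ is not finitely generated. Let $J=1$, or let $K$ be semialgebraic and $J\ge1$ be arbitrary. There are a location problem with $n=J+3$ and $p=2J+10$ and a nonempty open set $\Omega\subset\mathbb R^n$ such that the following holds for every $x_0\in\Omega$, all parameters $\beta_k$ and all step lengths $\alpha_k\in[0.9,1.1]$.*

(i) *The restart test (2) holds for every $k\ge1$, and $u_k\ne0$ for all $k$. The iterates converge to $0$, which is a local weakly minimal solution.*

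(ii) *If $\alpha_k=1$ for all $k$, then $\|u_{k+1}\|/\|u_k\|\to1$.*

(iii) *If $K$ is semialgebraic and $q:=2^J$, then*
$$\|x_k\|\asymp k^{-1/(2q-2)},\qquad\|u_k\|\asymp k^{-q/(2q-2)},\qquad N(\varepsilon)\asymp\varepsilon^{-2+2/q}.$$

By (i), Lemma 2.1 (ii) and induction on $k$, the theorem covers every run from $\Omega$ with strong Wolfe steps and $\sigma\le0.1$. For any $\sigma$, it covers the run with exact steps.

### 5.1 A flat boundary point

We use the following theorem of Mirkil [9]: a closed convex cone in a finite-dimensional space is polyhedral if all its linear images in $\mathbb R^2$ are closed. Write $h(a):=\min\{b\mid(a,b)\in Z\}$ for the lower boundary of $Z$.

**Lemma 5.1.** *If $K$ is not finitely generated, then $\mathbf a$ and $\mathbf b$ can be chosen so that (11) holds and*

(i) *$|a|\le\frac1{15}$ on $Z$, no point $(a,0)$ with $a>0$ lies in $Z$, and $h$ is defined for small $a>0$, with $h(a)=o(a)$ as $a\downarrow0$.*

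*If $K$ is also semialgebraic, one can require in addition that*

(ii) *$b\ge a^2$ on $Z$, and $h(a)=O(a^2)$ as $a\downarrow0$.*

*Proof.* Since $K^*$ is not polyhedral, it has a nonclosed planar image. This image is a convex cone that omits a boundary ray of its closure. Choose coordinates in which the ray is the positive $a$-axis and the image lies in $\{b\ge0\}$. Let $Z$ be the image of $C$.

A compact set avoiding $0$ generates a closed cone, so $0\in Z$. The set $Z$ contains points with $a>0$ and $b/a$ arbitrarily small. The segments joining them to $0$ show that $h(a)=o(a)$. Rescaling the two coordinates gives (11) and (i).

If $K$ is semialgebraic, then so is $h$. Hence $h$ is of class $C^2$ on some interval $(0,a_1)$. It is not affine there, by (i), so $h''(a_2)>0$ for some $a_2\in(0,a_1)$. Pass to the coordinates
$$\big(a-a_2,\ b-h(a_2)-h'(a_2)(a-a_2)\big).$$
They are again linear in $w\in C$, because $w^\top e=1$. The new lower boundary is convex, has a bounded domain, and is comparable to $a^2$ near $0$. It is therefore at least a positive multiple of $a^2$ everywhere. Rescaling gives (11), (i) and (ii). ∎

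Fix such $\mathbf a$ and $\mathbf b$, satisfying (ii) when $K$ is semialgebraic.

### 5.2 The construction

Decompose $\mathbb R^{J+3}$ orthogonally into a line spanned by a unit vector $\tau$, a plane $\Pi$, and a space with orthonormal basis $z_1,\dots,z_J$. Accordingly, write $x=t\tau+\xi+y$.

The component $y$ will oscillate while $t$ decreases slowly. The component $\xi$ selects the site set. Each decrease of $t$ displaces $\xi$ by a comparable amount, and this keeps the alternation going.

Choose unit vectors $v_+,v_-\in\Pi$ with $v_+^\top v_-=\frac45$, and write $\xi=\xi_+v_++\xi_-v_-$. Put
$$o_\pm:=\tau+v_\pm,\qquad g_0:=-\tfrac12(o_++o_-),\qquad z_0:=v_+.$$
Apply Lemma 4.1 to the following $J+5$ switches.

| Type | $G$ | $s$ | $(A,B)$ |
|---|---|---|---|
| Two plus segments | $\{g_0\}$ | $-o_+$ | $(0,2o_+)$ and $(0,v_+)$ |
| $J$ curved plus switches | $\{g_0\}$ | $-o_+$ | $(-z_{i-1},z_i)$, $i\in[J]$ |
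| Two minus segments | $\{g_0\}$ | $-o_-$ | $(0,2o_-)$ and $(0,\tau+o_-)$ |
| One switch that is always off | $\{0\}$ | $0$ | $(0,0)$ |

Let $\Sigma$ be the convex hull of the bodies of the plus switches. It contains $\pm o_+$, $0$ and $-\tau$. When exactly the plus switches, or exactly the minus switches, are on, the site set is respectively
$$S_+:=\operatorname{conv}(\Sigma\cup\{g_0\}),\qquad S_-:=\operatorname{conv}\{g_0,o_-,-o_-,\tau\}.$$
The term $(s-g_0)^\top x$ in (12) equals $\chi(x)$ for plus switches and $-\chi(x)$ for minus switches, where
$$\chi(x):=\tfrac12(v_--v_+)^\top x=\tfrac1{10}(\xi_--\xi_+).$$

The set $\Sigma$ lies in the hyperplane $\{\xi_-=0\}$. The point $g_0$ has $\xi_-<0$, and its orthogonal projection onto this hyperplane is $-\tau-0.9v_+\in\Sigma$. Consequently,
$$\text{if }\xi_-\ge0,\text{ the projection of }x\text{ onto }S_+\text{ lies in }\Sigma.\tag{13}$$

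Define $\Delta(t):=\operatorname{dist}(t\tau,S_+)$ for $t\ge0$. This function is convex and nondecreasing, and $\Delta(t)\le t$.

**Lemma 5.2.** *We have $\Delta(t)>0$ for $t>0$, and $\Delta(t)=o(t)$ as $t\downarrow0$. If $K$ is semialgebraic, then $\Delta(t)\asymp t^q$ as $t\downarrow0$.*

*Proof.* Since $Z$ is convex and contains $0$, every point of $\Sigma$ has the form
$$\vartheta o_++\mu v_++\sum_{i=1}^J(b_iz_i-a_iz_{i-1}),\qquad\mu\ge0,\quad(a_i,b_i)\in Z.$$
Let $0<t\le1$, and take the point nearest to $t\tau$. By (13), it is at distance $\Delta=\Delta(t)\le1$. Comparing coordinates along the orthonormal vectors $\tau,z_0,\dots,z_J$ gives
$$a_1\ge t-2\Delta,\qquad b_i\le|a_{i+1}|+\Delta\quad(i<J),\qquad b_J\le\Delta.$$
For $J=1$, Lemma 5.1 (i) excludes $\Delta=0$. In the semialgebraic case, $a_i^2\le b_i$ and downward induction give $|a_i|\le2\Delta^{1/2^{J-i+1}}$. Hence $t\le4\Delta^{1/q}$.

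For the upper bound, let $t$ be small, and put
$$a_1:=t,\qquad b_i:=\frac{h(4Ja_i)}{4J},\qquad a_{i+1}:=b_i.$$
Give the weight $\frac1{4J}$ to the point of the $i$-th curved body with parameters $(4Ja_i,4Jb_i)$. Give the weight $\frac{1+t}2$ to $o_+$, and the remaining weight $\frac14-\frac t2$ to $-o_+$. This convex combination equals $t\tau+b_Jz_J$. So $\Delta(t)\le b_J$, which is $o(t)$, and is $O(t^q)$ in the semialgebraic case. ∎

Let $\pi_\pm$ be the orthogonal projection of $\Pi$ onto $\mathbb Rv_\pm$, and define the convex cones
$$W_\pm:=\{\xi\in\Pi\mid\xi_\pm>0,\ |\xi_\mp|\le\xi_\pm/5\}.$$

**Lemma 5.3.** *Let $\xi\in W_\mp$ and $\alpha\in[0.9,1.1]$. Then $\pm\chi(\xi)\ge\|\xi\|/15$. Moreover, $\hat\xi:=\xi+\alpha(\pi_\pm\xi-\xi)$ lies in $W_\pm$, and $\|\hat\xi\|\le0.9\|\xi\|$.*

*Proof.* By symmetry, let $\xi\in W_-$. Then $\|\xi\|\le1.2\xi_-$ and $\chi(\xi)\ge0.08\xi_-$, which proves the first claim. Next,
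$$|\hat\xi_-|\le0.1\xi_-,\qquad\hat\xi_+=\xi_++0.8\alpha\xi_-\ge0.52\xi_-,$$
so $\hat\xi\in W_+$. Finally, $\|\xi-\pi_+\xi\|=0.6\xi_-\ge\|\xi\|/2$, and hence
$$\|\hat\xi\|^2=\|\xi\|^2-\alpha(2-\alpha)\|\xi-\pi_+\xi\|^2\le0.81\|\xi\|^2.\qquad∎$$

### 5.3 Proof of Theorem 5.1

Consider the points $x=t\tau+\xi+y$ with
$$0<t\le t_*,\qquad\xi\in W_-,\qquad\|\xi\|\le\tfrac1{20}\Delta(t),\qquad\|y\|\le\tfrac15\Delta(t).\tag{14}$$
Let $\Omega$ be the interior of this set. It is nonempty by Lemma 5.2.

Abbreviate $\Delta=\Delta(t)$ and $\omega=\Delta(2t)/t$. All constants in the terms $O(\omega)$ below are absolute. We choose $t_*\le\frac1{80}$ with $3t_*<r_0$, and so small that $\omega$ is as small as needed on $(0,t_*]$. The iterates below have norm at most $3t_*$. Thus Lemma 4.1 applies to them, and $B^\top x\le\frac12$ for every switch.

Suppose that $x_k=x$ satisfies (14) and that $d_k=u_k$. We show that the same is true at $k+2$, and that (2) holds at $k+1$ and $k+2$.

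*Step 1: The direction at $x$.* Since $\chi(x)>0$, the plus switches are on and the minus switches are off. So $S_k=S_+$. Write $u=u_k$, $v=\xi+y$ and $\kappa=-u^\top\tau$. As $\|v\|\le\Delta/4$,
$$\tfrac34\Delta\le\|u\|\le\tfrac54\Delta.\tag{15}$$

The projection inequality reads $u^\top(s-x)\ge\|u\|^2$ for $s\in S_+$. Taking $s=\pm o_+$ gives
$$\kappa t\ \ge\ \|u\|^2+u^\top v+|u^\top o_+|\ \ge\ \tfrac38\Delta^2+|u^\top v_+-\kappa|.$$
Taking for $s$ the point of $S_+$ nearest to $2t\tau$ gives $\kappa t\le\|u\|\,(\Delta(2t)+\|v\|)$. Therefore
$$\frac{3\Delta^2}{8t}\le\kappa\le2\omega\Delta,\qquad\frac\kappa2\le u^\top v_+\le2\kappa.\tag{16}$$

*Step 2: The next iterate.* By (13), the $\Pi$-component of $u$ is $\pi_+\xi-\xi+(u^\top v_+)v_+$. Let $u_y$ be its $y$-component. Then $x_{k+1}=x'=t'\tau+\xi'+y'$, where
$$t'=t-\alpha_k\kappa,\qquad\xi'=\hat\xi+\alpha_k(u^\top v_+)v_+,\qquad y'=y+\alpha_ku_y.$$
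Lemma 5.3 and (16) give
$$\xi'\in W_+,\qquad\|\xi'\|\le0.9\|\xi\|+O(\omega)\Delta\le\frac\Delta{20},\qquad-\chi(x')\ge\max\Big\{\frac{\|\xi'\|}{15},\frac{\Delta^2}{60t}\Big\}.\tag{17}$$
For the last term, we used $-\chi(x')\ge\alpha_ku^\top v_+/10\ge0.045\kappa$.

Furthermore, $\|u_y\|\ge\|u\|-\|\xi\|-3\kappa\ge(0.7-O(\omega))\Delta$. Together with (14) and (15), this yields
$$0.4\Delta\le\|y'\|\le1.6\Delta.\tag{18}$$
By convexity, the slopes of $\Delta(\cdot)$ on $[0,t]$ are at most $\omega$. So (16) also gives
$$t/2\le t'<t,\qquad(1-O(\omega^2))\Delta\le\Delta(t')\le\Delta.\tag{19}$$

*Step 3: The switches at $x'$.* Since $\chi(x')<0$, the minus switches are on and the two plus segments are off. For the first curved switch, the left side of (12) is at most
$$\chi(x')+\tfrac1{15}\|\xi'\|+\tfrac b2\le b.$$
If $J\ge2$, then Lemma 5.1 (ii) is available. For the remaining curved switches, the left side of (12) is at most
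$$\chi(x')+|a|\,\|y'\|+\frac b2\ \le\ -\frac{\Delta^2}{60t}+\frac{(1.6\Delta)^2}2+\frac{a^2}2+\frac b2\ \le\ b,$$
because $t\le\frac1{80}$. Thus all plus switches are off, and $S_{k+1}=S_-$.

The set $S_-$ lies in $\{\xi_+\le0,\ y=0\}$. The projection of $x'$ onto this larger set is $t'\tau+\pi_-\xi'$. Here $\pi_-\xi'=\mu v_-$ with $0\le\mu\le\|\xi'\|\le t'$. Hence this projection lies in $\operatorname{conv}\{0,\tau,o_-\}\subseteq S_-$. It follows that
$$u_{k+1}=\pi_-\xi'-\xi'-y',\qquad0.4\Delta\le\|u_{k+1}\|\le1.7\Delta.\tag{20}$$

*Step 4: The restarts.* Suppose that $d_l=u_l$ and $\operatorname{dist}(x_l,S_{l+1})\le\frac12\|u_l\|$. Then (4) gives
$$\mathcal F^{l+1}(x_{l+1},u_l)\ge(\alpha_l-\tfrac12)\|u_l\|^2>|\alpha_l-1|\,\|u_l\|^2=|\mathcal F^l(x_{l+1},u_l)|.$$
So (2) holds at $l+1$.

This applies to $l=k$, since $t\tau\in S_-$ and $\|v\|\le\Delta/4$. Hence $d_{k+1}=u_{k+1}$. By (17)–(20) and Lemma 5.3, we have $x_{k+2}=t'\tau+\xi''+y''$ with $\xi''\in W_-$ and
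$$\|\xi''\|\le0.81\|\xi\|+O(\omega)\Delta\le\tfrac1{20}\Delta(t'),\qquad\|y''\|\le0.16\Delta\le\tfrac15\Delta(t').\tag{21}$$
Thus $x_{k+2}$ satisfies (14), and $S_{k+2}=S_+$. Finally,
$$\operatorname{dist}(x',S_+)\le0.1\|u\|\le\Delta/8\le\tfrac12\|u_{k+1}\|.$$
So (2) also holds at $k+2$. This completes the induction.

*Step 5: The rates.* Let $t_j$ be the $\tau$-coordinate of $x_{2j}$. By (16),
$$\frac{\Delta(t_j)^2}{3t_j}\le t_j-t_{j+1}\le\frac{3\Delta(t_j)\Delta(2t_j)}{t_j}.\tag{22}$$
The first inequality forces $t_j\to0$. Together with Lemma 4.1, this proves (i).

Suppose that all $\alpha_k$ equal $1$. Then $y=0$ at every even iteration after $k=0$. By (19), $\Delta(t_{j+1})/\Delta(t_j)\to1$. By (21), the $\Pi$-component of $x_{2j}$ is therefore $o(\Delta(t_j))$. Steps 1–3 now show that $\|u_{2j}\|$, the norm of its $y$-component, and $\|u_{2j+1}\|$ all equal $(1+o(1))\Delta(t_j)$. This proves (ii).

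If $K$ is semialgebraic, (22) and Lemma 5.2 give $t_j-t_{j+1}\asymp t_j^{2q-1}$. Since $t_{j+1}\ge t_j/2$, the mean value theorem gives $t_{j+1}^{2-2q}-t_j^{2-2q}\asymp1$. Hence $t_j\asymp j^{-1/(2q-2)}$. Now (15) and (20) prove (iii). ∎

### 5.4 Consequences

**Corollary 5.1.** *Consider all runs that satisfy the angle condition, on all location problems with a given pair $(K,e)$.*

(i) *The cone $K$ is finitely generated if and only if no infinite run has $\|u_{k+1}\|/\|u_k\|\to1$.*

(ii) *Let $K$ be semialgebraic. The infimum of the exponents $s>0$ such that every run has $N(\varepsilon)=O(\varepsilon^{-s})$ is $0$ if $K$ is finitely generated, and $2$ otherwise.*

*Proof.* If the ratio tends to $1$, there are arbitrarily long blocks on which $\|u_k\|$ varies by a factor of at most $2$. Theorem 3.2 excludes this for finitely generated cones, and it also gives the exponent $0$. The runs in Theorem 5.1 have $d_k=u_k$, so they satisfy (5). They give the converse in (i) and, with Proposition 3.1, the exponent $2$. ∎

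**Example 5.1.** Take the Lorentz cone $K=\{y\mid y_3\ge(y_1^2+y_2^2)^{1/2}\}$ and $e=(0,0,1)^\top$, as in [5, Example 6.5]. Then $C=\{(w_1,w_2,1)^\top\mid w_1^2+w_2^2\le1\}$, and Lemma 5.1 holds with
$$\mathbf a=(\tfrac1{15},0,0)^\top,\qquad\mathbf b=(0,\tfrac12,\tfrac12)^\top.$$
The choice $J=1$ gives twelve functions of four variables with $N(\varepsilon)\asymp\varepsilon^{-1}$. The choice $J=4$ gives eighteen functions of seven variables with $N(\varepsilon)\asymp\varepsilon^{-15/8}$.

The form (1) involves $e$ but not $K$. We may therefore keep these functions and replace $K$ by any finitely generated ordering cone with $e$ in its interior, however close to $K$. By Theorem 3.2, the counts under the angle condition then drop to $O(\log^4\frac1\varepsilon)$ and $O(\log^7\frac1\varepsilon)$.

## 6 A lower bound for finitely generated cones

We finally show that the exponent $n$ in Theorem 3.2 cannot be reduced.

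**Theorem 6.1.** *Let $n,m\ge2$, and let $K$ be arbitrary. There are a location problem in $n$ variables and a run with strong Wolfe steps such that $N(\varepsilon)=\Omega(\log^n\frac1\varepsilon)$. It is simultaneously a run of steepest descent, PRP$^+$ and HS$^+$.*

*Proof.* Denote the coordinates by $y_1,\dots,y_n$ and the coordinate vectors by $\mathbf e_1,\dots,\mathbf e_n$. Put $\theta:=\min\{\sigma,1-2\rho,\frac14\}$. By Lemma 2.1, every step length in $[1-\theta,1+\theta]$ along $u_k$ is a strong Wolfe step.

*Step 1: The problem.* Define the polytopes
$$R_1:=[-1,1]^n\cap\{y_1\le0\},\qquad R_r:=[-1,1]^n\cap\{y_r\le y_i\text{ for all }i<r\}\quad(2\le r\le n),$$
and the pairwise disjoint open cones
$$U_1:=\{0<y_1<(1+\tfrac\theta n)y_2\},\qquad U_2:=\{y_1<0\},$$
$$U_r:=\{(1+\tfrac{(r-2)\theta}n)y_2<y_1<(1+\tfrac{(r-1)\theta}n)y_2\}\quad(3\le r\le n).$$
The point $s:=-\frac1{2n}(1,2,\dots,n)^\top$ is interior to every $R_r$.

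Each $U_r$ is given by one or two inequalities $\nu^\top y>0$. Scale these normals so that all points $s-\nu$ lie in $\bigcap_lR_l$, and let $G_r$ consist of the points $s-\nu$ that belong to the description of $U_r$. Apply Lemma 4.1 to the switches $(G_r,s,0,z-s)$, where $r\in[n]$ and $z$ ranges over the vertices of $R_r$. Near $0$, the site set on $U_r$ is $R_r$.

*Step 2: Cycles.* Fix an integer $L\ge2$. A *cycle* starts from a point with $y_1=y_2=\mu>0$. Take $L-1$ steps with $\alpha_k=1-\theta$ and then one with $\alpha_k=1+\theta$. All of them start in $U_1$, and they lead to $y_1=-\theta^L\mu$. This point is in $U_2$, where the projection averages $y_1$ and $y_2$.

A cycle of *type $2$* ends with the exact step.

For a cycle of *type $r\ge3$*, note that the step length $\alpha\in[1,1+\theta]$ leads to
$$y_{1,2}=\tfrac\mu2\big(1-\theta^L\pm(\alpha-1)(1+\theta^L)\big)\in(0,\mu).$$
The ratio $y_1/y_2$ covers $[1,1+\theta]$ as $\alpha$ varies. Choose $\alpha$ so that the new point is in $U_r$, and end with an exact step. Provided that
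$$0<y_i\le y_r/n\quad(i<r),\tag{23}$$
this last step replaces $y_1,\dots,y_r$ by their mean. Indeed, that displacement is a nonnegative combination of the inward normals $\mathbf e_i-\mathbf e_r$ of the active constraints.

Thus a cycle of type $r\ge2$ ends with $y_1=\dots=y_r$. It multiplies $y_r$ by a factor in $[\frac1{2n},\frac23]$ and leaves the later coordinates unchanged. All its iterations have $\|u_k\|\ge\theta^L\mu$.

*Step 3: Epochs.* Choose $L_0\ge2$ with $(2/3)^{L_0-1}\le1/n$. Start from $\mu_0(1,\dots,1)^\top$ with $\mu_0>0$ small, and perform the epochs $L=L_0,L_0+1,\dots$. Epoch $L$ consists of the cycles $j=1,\dots,L^{n-2}$, where cycle $j$ has the type
$$2+\max\{i\mid L^i\text{ divides }j\}.$$
Each epoch starts and ends with all coordinates equal. Between cycles, $0<y_1=y_2\le y_3\le\dots\le y_n$.

Consider a cycle of type $r\ge3$. Since the previous cycle of type at least $r$, or since the start of the epoch, exactly $L-1$ cycles of type $r-1$ have occurred. So the cycle starts with $y_{r-1}\le(2/3)^{L-1}y_r$. This verifies (23) inductively.

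The same count shows that, at the start of any cycle of epoch $L$, we have $y_{r-1}\ge(2n)^{-L}y_r$ for $r\ge3$. Fewer than $L$ epochs precede epoch $L$, so also $y_n\ge(2n)^{-L}\mu_0$. Hence every iteration up to the end of epoch $L$ satisfies
$$\|u_k\|\ge\theta^L(2n)^{-nL}\mu_0.$$
There are at least $\sum_{l=L_0}^Ll^{n-1}$ such iterations. This proves the bound for steepest descent.

*Step 4: PRP$^+$ and HS$^+$.* We show by induction that these methods also take $d_k=u_k$. Their parameter vanishes if $u_k^\top u_{k-1}\ge0$. By (4), the left side of (2) is $|\alpha_{k-1}-1|\,\|u_{k-1}\|^2$, and the right side is at least $-u_k^\top u_{k-1}$. There are four cases.

- After an exact step, either $\beta_k=0$ or (2) holds.
- After a step with $\alpha_{k-1}=1-\theta$, the vector $u_k$ is a positive multiple of $u_{k-1}$. So $\beta_k=0$.
- After the overshoot into $U_2$, we have $-u_k^\top u_{k-1}\ge\frac\mu2\|u_{k-1}\|>\theta\|u_{k-1}\|^2$. So (2) holds.
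- After the overshoot into $U_r$, $r\ge3$, we have $u_{k-1}=\lambda(\mathbf e_1-\mathbf e_2)$ with $0<\lambda<1$. Since $\mathbf e_2\in R_r$, the right side of (2) is at least $\lambda(y_1-y_2+1)>2\theta\lambda^2$. So (2) holds. ∎

## 7 Conclusion

We have studied how the ordering cone affects the conjugate gradient scheme of [5] on location problems. Under the angle condition, a regular limit gives linear convergence for every cone (Theorem 3.1). A finitely generated cone gives $O(\log^n\frac1\varepsilon)$ iterations without regularity, and this is sharp for $n,m\ge2$ (Theorems 3.2 and 6.1). For every other semialgebraic cone, no bound $O(\varepsilon^{-2+\delta})$ with $\delta>0$ holds on all location problems (Theorem 5.1). No conjugate gradient parameter can repair this, because the restart test fires at every iteration of the examples.

The following questions remain open.

- The lower bound of Theorem 5.1 applies to the Dai-Yuan parameter, but we have not established the angle condition for that parameter. Does it admit a polylogarithmic bound for finitely generated cones?

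- The exponent in Theorem 5.1 approaches $2$ as $n$ grows. What is the exact exponent for the Lorentz cone in a fixed dimension?

- For cones that are not semialgebraic, we proved only the qualitative statement of Corollary 5.1 (i). Which rates can occur for such cones?

- For $\sigma>0.1$, Theorem 5.1 covers some, but not all, strong Wolfe steps. Is there an example that covers all of them?

## References

[1] Bauschke, H.H., Tung, T.T.: The Güntürk-Thao theorem revisited: polyhedral cones and limiting examples. arXiv:2601.07002 (2026)

[2] Borwein, J.M., Li, G., Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. SIAM J. Optim. 24, 498–527 (2014)

[3] Bouza, G., Quintana, E., Tammer, C.: A steepest descent method for set optimization problems with set-valued mappings of finite cardinality. J. Optim. Theory Appl. 190, 711–743 (2021)

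[4] Ghosh, D., Anshika, Ansari, Q.H., Zhao, X.: Newton method for set optimization problems with set-valued mapping of finitely many vector-valued functions. arXiv:2409.19636 (2024)

[5] Ghosh, D., Raushan, R., Peng, Z.-Y., Yao, J.-C.: Nonlinear conjugate gradient methods for optimization of set-valued mappings of finite cardinality. arXiv:2412.20168 (2024)

[6] Güntürk, C.S., Thao, N.T.: Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516 (2019)

[7] Kumar, K., Ghosh, D., Yao, J.-C., Zhao, X.: Nonlinear conjugate gradient methods for unconstrained set optimization problems whose objective functions have finite cardinality. Optimization (2024)

[8] Lucambio Pérez, L.R., Prudente, L.F.: Nonlinear conjugate gradient methods for vector optimization. SIAM J. Optim. 28, 2690–2720 (2018)

[9] Mirkil, H.: New characterizations of polyhedral cones. Canad. J. Math. 9, 1–4 (1957)

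[10] Raushan, R., Ghosh, D., Anshika, Vetrivel, V.: Proximal gradient methods for unconstrained set optimization problems with set-valued maps of finite cardinality. arXiv:2607.25252 (2026)

[11] Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. 10, 1228–1248 (2000)
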